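# The Price of Ordinal Invariance in Approximating Nondominated Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Approximations of the nondominated set can be made independent of the units of the criteria. We study the cost of making an inner approximation independent of all continuous increasing rescalings of $r\ge1$ of the $n$ criteria. Here $n$ is fixed, the approximation depends only on the attainable criterion vectors, the error $\epsilon$ is additive relative to the ranges, and all trade-offs are bounded by $M\ge4$. For convex problems and $r<n$, the worst-case number of points has order $\epsilon^{-(n-1+r)/2}$, times a factor between $(\ln M)^{\lfloor r/2\rfloor}$ and $(\ln M)^{r-1}$. For general problems it has order exactly $M^{r-1}\epsilon^{-(n-1)}$. This includes $r=n$ when $n\ge3$, whereas an argument of Shapley excludes convergence for $r=n=2$. Without a bound on the trade-offs, a uniform rate exists for $r=1$ and for no larger $r$.

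**Keywords:** multicriteria programs, nondominated set, ordinal invariance, convergence rate, lower bounds

## 1 Introduction

The efficient solutions of a multicriteria program stay the same when a criterion is replaced by an increasing function of itself. Noise may be recorded as power or in decibels, and a quality score may have no meaning beyond the order it induces. An approximation that reacts to such choices carries a bias that is absent from the problem.

Klamroth *et al.* (2003) remove the bias caused by *linear* scalings. Their algorithms measure the error by a distance function built from the current approximation. For convex bicriteria problems they prove that the error after $k$ iterations is $O(k^{-2})$. In this paper we ask how far this independence of scale can be strengthened, and what happens to the convergence rate. We begin with the related literature.

For convex problems with $n$ criteria, Klamroth *et al.* conjecture the order $k^{-2/(n-1)}$, which is the best order of polyhedral approximation (Dudley, 1974; Bronshteyn and Ivanov, 1975). Rates of this order for adaptive methods are given by Kamenev (1999), Klamroth and Tind (2007) and Ararat *et al.* (2023). These methods rely on the linear structure of every criterion.

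For nonconvex problems, the grid argument of Papadimitriou and Yannakakis (2000) gives the order $k^{-1/(n-1)}$. Herzel *et al.* (2021) study approximations that are exact in one criterion. Our nonconvex upper bound for a single ordinal criterion is of this known type.

Kaliszewski and Miroforidis (2017) observe that two-sided approximations remain valid under monotone transformations. Their accuracy, however, need not be preserved.

The closest earlier work belongs to bargaining theory, where one nondominated point is selected. Shapley (1969) shows that for two players no nontrivial selection is ordinally invariant. Safra and Samet (2004), extending a three-player construction of Shapley, give such a selection for three or more players. Calvo and Peters (2005) combine ordinal and cardinal players, and Sprumont (2000) studies ordinally equivalent Pareto surfaces. We know of no earlier convergence rates for approximating the whole surface under these invariance requirements.

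Suppose that $r$ criteria are ordinal and that the trade-offs are bounded by a fixed $M\ge4$. The best worst-case error of an invariant approximation with $k$ points then has the following order.

| Ordinal criteria | Convex problems | General problems |
|---|---|---|
| $r=0$ (known) | $k^{-2/(n-1)}$ | $k^{-1/(n-1)}$ |
| $1\le r\le n-1$ | $k^{-2/(n-1+r)}$ | $k^{-1/(n-1)}$ |
| $r=n\ge3$ | $k^{-1/(n-1)}$ | $k^{-1/(n-1)}$ |
| $r=n=2$ | no convergence | no convergence |

Thus, for convex problems, each of the first $n-1$ ordinal criteria costs as much as one additional criterion. We also determine the dependence on $M$: up to constants for general problems, and up to powers of $\ln M$ for convex ones. The upper bounds rest on numerical scales that the nondominated set itself induces on the criteria.

Section 2 formulates the problem and Section 3 constructs these scales. Sections 4 and 5 treat the convex and the nonconvex case, and Section 6 states what remains open.

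## 2 Problem Formulation

We write $z\leqq z'$ for the componentwise order, $e^1,\dots,e^n$ for the unit vectors and $\mathbf 1$ for their sum. Unless stated otherwise, $c$, $C$ and $\epsilon_0$ are positive constants that depend only on $n\ge2$ and may change between occurrences.

Consider the program $\max\{(f_1(x),\dots,f_n(x)):x\in X\}$. We place the reference point at the origin, put $Z=(f(X)+\mathbb R^n_{\leqq})\cap\mathbb R^n_{\geqq}$, and divide each criterion by its maximum on $Z$.

**Definition 2.1** For $M\ge1$, the class $\mathcal Z(M)$ consists of the compact sets $Z\subseteq[0,1]^n$ that contain $e^1,\dots,e^n$, contain every $z'$ with $0\leqq z'\leqq z\in Z$, and satisfy
$$z-te^i+\tfrac tM e^j\in Z\qquad\text{for all } z\in Z,\ i\ne j,\ 0\le t\le z_i. \tag{1}$$
For $\mathcal Z(\infty)$, condition (1) is omitted. The convex members of $\mathcal Z(M)$ form the class $\mathcal C(M)$.

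Condition (1) is our bound on the trade-offs: giving up $t$ units of any criterion buys at least $t/M$ units of any other. The *error* of a nonempty compact set $P\subseteq Z$ is
$$\delta(P,Z)=\min\{t\ge0:\text{ every } z\in Z \text{ satisfies } z\leqq p+t\mathbf 1\text{ for some }p\in P\}.$$

Klamroth *et al.* (2003) use $\sup_{z\in Z}\gamma(z)-1$, where $\gamma(z)=\inf\{t>0: z\leqq tp\text{ for some }p\in P\}$. This quantity is at least $\delta(P,Z)$. If $P$ is convex and contains the unit vectors, it is at most $n\delta(P,Z)$, since $\gamma(\mathbf 1)\le n$. Hence all our lower bounds, and our convex upper bounds, also apply to their error measure.

**Definition 2.2** An *$r$-rescaling* is a map $\phi(z)=(\phi_1(z_1),\dots,\phi_n(z_n))$, where each $\phi_i$ is an increasing homeomorphism of $[0,1]$ and $\phi_i$ is the identity for $i>r$. A *scheme* on a class assigns to each member $Z$ a finite nonempty set $A(Z)\subseteq Z$. It is *$r$-unbiased* if
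$$A(\phi Z)=\phi A(Z)$$
whenever $\phi$ is an $r$-rescaling and both $Z$ and $\phi Z$ belong to the class.

Let $K_r^{\rm gen}(M,\epsilon)$ be the least $k$ for which some $r$-unbiased scheme on $\mathcal Z(M)$ satisfies $|A(Z)|\le k$ and $\delta(A(Z),Z)\le\epsilon$ for all $Z$. It is $\infty$ if there is no such $k$. Define $K_r^{\rm conv}(M,\epsilon)$ in the same way on $\mathcal C(M)$, with the error $\delta(\operatorname{conv}A(Z),Z)$. Both numbers are nondecreasing in $r$ and in $M$.

A scheme has full knowledge of $Z$, so the lower bounds do not depend on the subproblems available to an algorithm. Requiring nondominated points would change nothing, because $p$ can be replaced by the lexicographic maximum of $\{z\in Z:z\geqq p\}$. We write $d=n-r$ and $z=(x,w)$, with *ordinal part* $x\in\mathbb R^r$ and *cardinal part* $w\in\mathbb R^d$.

Our examples are verified by the following criterion.

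**Lemma 2.3** Let $\Gamma$ be Lipschitz on $[0,1]^n$ with $\Gamma(e^i)=1$ for all $i$. Suppose that, for some $\kappa>0$, we have $\kappa\le\partial_j\Gamma\le M\partial_i\Gamma$ almost everywhere for all $i,j$. Then $\{\Gamma\le1\}\in\mathcal Z(M)$.

*Proof.* The function $\Gamma$ is strictly increasing in each variable and nonincreasing in the direction $-e^i+e^j/M$. It remains to see that the segment in (1) stays in the cube. Otherwise its last point $z'$ in the cube has $z'_j=1$, $z'_i>0$ and $\Gamma(z')\le1=\Gamma(e^j)$, contrary to strict monotonicity. $\square$

Throughout, let $q(t)=(t+t^2)/2$. One case is settled by the argument of Shapley (1969).

**Proposition 2.4** If $n=r=2$, $M\ge4$ and $\epsilon\le1/10$, then $K_r^{\rm conv}(M,\epsilon)=K_r^{\rm gen}(M,\epsilon)=\infty$.

*Proof.* The rescaling $\phi(z)=(2z_1/(1+z_1),\,z_2/(2-z_2))$ maps the triangle $\{z\geqq0:z_1+z_2\le1\}$ onto itself. Only the three vertices have finite orbits, so a $2$-unbiased scheme selects only vertices. It therefore selects only points among $0,e^1,e^2$ in the rescaled set $\{q(z_1)+q(z_2)\le1\}\in\mathcal C(3)$. This set contains $(0.61,0.61)$, so the error is at least $0.11$. $\square$

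## 3 Scales Induced by the Nondominated Set

Let $n\ge3$, $4\le M<\infty$ and $Z\in\mathcal Z(M)$. As in conjoint measurement (Krantz *et al.*, 1971), we compare increments of two criteria along the level curves of a third.

Fix $i<j$ and let $l$ be the smallest other index. In this section $x$ and $y$ are scalars. Put
$$D=\{(x,y):xe^i+ye^j\in Z\},\qquad F(x,y)=\max\{t:xe^i+ye^j+te^l\in Z\}.$$
Applying (1) in both directions between $i$ and $l$ gives
$$(x'-x)/M\le F(x,y)-F(x',y)\le M(x'-x)\qquad(0\le x\le x',\ (x',y)\in D), \tag{2}$$
and the same holds in $y$. Similarly, $D$ is the region under a continuous, strictly decreasing function $g$ with $g(0)=1$ and $g(1)=0$.

Thus $F$ is differentiable almost everywhere, with $F_x,F_y\in[-M,-1/M]$. Applying (1) between $i$ and $j$ shows that the trade-off rate $\tau=F_y/F_x$ lies in $[1/M,M]$.

For $0<a<1$ and $b=g(a)$ define, on $[0,a]$ and $[0,b]$ respectively,
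$$\ell(x)=\int_0^b\tau(x,y)\,dy,\qquad u(x)=\int_0^x\frac{ds}{\ell(s)},$$
$$\ell^*(y)=\int_0^a\frac{dx}{\tau(x,y)},\qquad u^*(y)=\int_0^y\frac{ds}{\ell^*(s)}.$$
The total $u(a)$ is a continuous, strictly increasing function of the parameter $a$, and it lies between $a/(Mb)$ and $Ma/b$. Hence there is exactly one $a$ with $u(a)=1$. For this $a$ we set
$$a_{ij}=a,\qquad a_{ji}=b,\qquad u_{ij}=u,\qquad u_{ji}=u^*.$$
These definitions do not involve $M$.

**Theorem 3.1** For all $i\ne j$ the following hold.

(a) We have $u_{ij}(a_{ij})\le1$, and no $z\in Z$ has both $z_i>a_{ij}$ and $z_j>a_{ji}$.

(b) If $\phi$ is an $n$-rescaling and $\tilde Z=\phi Z\in\mathcal Z(M)$, then $\tilde a_{ij}=\phi_i(a_{ij})$ and $\tilde u_{ij}\circ\phi_i=u_{ij}$.

(c) With $\Psi(t)=Mt$,
$$x'-x\le\Psi(u_{ij}(x'))-\Psi(u_{ij}(x))\qquad(0\le x\le x'\le a_{ij}). \tag{3}$$

(d) If $Z$ is convex, (3) also holds with $\Psi(t)=4t\ln M+3\ln(1+Mt)$. For this function $\Psi(1)\le8\ln M$.

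*Proof.* We take $i<j$. The arguments for (b)–(d) apply equally to $u$ and $u^*$.

(a) The second claim follows from $b=g(a)$. The first is a length–area estimate of the kind used for extremal length (Ahlfors, 1973). The Cauchy–Schwarz inequality on $[0,a]\times[0,b]$ gives
$$u(a)u^*(b)=\iint\frac1{\ell\,\ell^*}\le\Big(\iint\frac{\tau}{\ell^2}\Big)^{1/2}\Big(\iint\frac1{\tau\,(\ell^*)^2}\Big)^{1/2}=\sqrt{u(a)u^*(b)}.$$
Since $u(a)=1$, we obtain $u^*(b)\le1$.

(b) We have $\tilde F(\phi_i(x),\phi_j(y))=\phi_l(F(x,y))$. We first show that this identity may be differentiated.

Let $\phi_j$ have a finite derivative at $y$, and let $(x,y)\in\operatorname{int}D$. For $x'$ close to $x$, (2) provides $y'$ with $F(x,y')=F(x',y)$ and $|y'-y|\le M^2|x'-x|$. The corresponding values of $\tilde F$ are also equal, so (2) for $\tilde F$ gives
$$|\phi_i(x')-\phi_i(x)|\le M^2|\phi_j(y')-\phi_j(y)|.$$
The Dini derivatives of $\phi_i$ are therefore at most $M^4\phi_j'(y)$ at every point of $(0,g^{-1}(y))$. As $y$ can be arbitrarily small, $\phi_i$ is locally Lipschitz on $(0,1)$. The same argument applies to every component of $\phi$ and of $\phi^{-1}$.

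On $\operatorname{int}D$ we have $0<F<1$, and by (2) the preimage of a null set under $F$ is null. The chain rule thus applies almost everywhere, with positive derivatives of $\phi_i,\phi_j,\phi_l$. It yields
$$\tilde\tau(\phi_i(x),\phi_j(y))=\tau(x,y)\,\phi_i'(x)/\phi_j'(y).$$
For corresponding parameters $a$ and $\phi_i(a)$, substitution gives $\tilde\ell(\phi_i(x))=\phi_i'(x)\ell(x)$ almost everywhere, and then $\tilde u\circ\phi_i=u$. The uniqueness of the parameter with $u(a)=1$ proves (b).

(c) This follows from $\ell\le M$.

(d) Now $F$ is concave. If it is smooth, then
$$\tau_y-\tau\tau_x=\frac{F_{yy}F_x^2-2F_{xy}F_xF_y+F_{xx}F_y^2}{F_x^3}\ge0,$$
so $\tau_x\le(\ln\tau)_y$. Integration over $[s,x]\times[0,b]$ gives
$$\ell(x)-\ell(s)\le2\ln M\qquad(s<x). \tag{4}$$
In general we mollify $F$ and integrate over slightly smaller rectangles. Mollification preserves concavity and the bounds on $F_x$, $F_y$ and $\tau$, which are linear inequalities in $\nabla F$. The gradients converge almost everywhere. By dominated convergence, (4) holds for all $s<x$ outside a null set.

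Take such an $x$ with $\ell(x)>4\ln M$. Then $\ell(s)\ge\ell(x)/2$ for almost all $s<x$, so $u(x)\le2/\ell(x)$. Together with $\ell(x)\le M$, this gives $\ell(x)(u(x)+1/M)\le3$. Consequently, for almost every $x$,
$$\ell(x)\le4\ln M+\frac{3M}{1+Mu(x)}=\Psi'(u(x)).$$
Hence $(\Psi\circ u)'\ge1$ almost everywhere, which proves (3). The bound on $\Psi(1)$ follows from $(1+M)^3\le M^4$. $\square$

Let $2\le r\le n$ and $\epsilon>0$, and choose $\Psi$ from (c) or, in the convex case, from (d). For $i\le r$ define the grid
$$G_i=\bigcup_{j\le r,\ j\ne i}\{x\in[0,a_{ij}]:\Psi(u_{ij}(x))\in\epsilon\mathbb Z\}.$$
A *section with free index* $i\le r$ is a nonempty set
$$Y=\{z\in Z:z_j=\bar z_j\text{ for all }j\le r,\ j\ne i\},\qquad \bar z_j\in G_j.$$
For $r=1$ the only section is $Z$, with free index $1$. In that case we also allow $n=2$ and $M=\infty$.

**Corollary 3.2** For $r\ge2$ there are at most $C(1+\Psi(1)/\epsilon)^{r-1}$ sections. An $r$-rescaling between members of the class maps sections to sections with the same free index. Every $z\in Z$ can be moved into a section, with free index $i$ say, by lowering each $z_j$ with $j\le r$, $j\ne i$, by at most $\epsilon$.

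*Proof.* Let $r\ge2$. The first two claims follow from (a) and (b). By (a), at most one $i\le r$ satisfies $z_i>\max_{j\le r,\,j\ne i}a_{ij}$. Take it as the free index, or take any $i\le r$ if there is none. Round the other ordinal coordinates down to their grids and apply (3). $\square$

## 4 Approximation in the Convex Case

### 4.1 Inner Approximation

Within a section we add a point whenever the current polytope approximates it badly. In contrast to the inner algorithm of Klamroth *et al.* (2003), priority goes to the largest value of the free ordinal criterion, not to the largest error.

> PROCEDURE: ORDINAL INNER APPROXIMATION
>
> **for all** sections $Y$, with free index $i$, **do**
> &emsp;$P:=\emptyset$
> &emsp;**while** some $(x,w)\in Y$ has $\operatorname{dist}(w,P)\ge\epsilon$ **do**
> &emsp;&emsp;Among these points select the one with lexicographically largest $(x_i,w)$
> &emsp;&emsp;$P:=\operatorname{conv}(P\cup\{w\})$
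> &emsp;**end while**
> **end for**
> Output the set $A(Z)$ of selected points

The distance is Euclidean, and $\operatorname{dist}(w,\emptyset)=\infty$. If $d=0$, one point is selected from each section.

**Lemma 4.1** Let $0<\epsilon\le1$. The procedure is $r$-unbiased and satisfies $\delta(\operatorname{conv}A(Z),Z)\le\epsilon$. If $d\ge1$, it selects at most $C\epsilon^{-(d+1)/2}$ points from each section.

*Proof.* We count points by passing to a parallel body, a device from Dudley (1974) and Bronshteyn and Ivanov (1975). Let $\mathbb B$ be the unit ball of $\mathbb R^d$. When $w$ is added to $P\ne\emptyset$, some unit vector $\nu$ satisfies $\nu\cdot p\le\nu\cdot w-\epsilon$ for all $p\in P$. The set $P+\mathbb B$ therefore gains the cap
$$\{w+y:y\in\mathbb B,\ \nu\cdot y>1-\epsilon\},$$
whose volume is at least $c\epsilon^{(d+1)/2}$. Since $P+\mathbb B\subseteq[-1,2]^d$, the count follows.

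Let $(x,w)\in Y$, and consider the first step after which $\operatorname{dist}(w,P)<\epsilon$. The point was a candidate in this step and in all earlier steps for $Y$. Every point selected in these steps thus has $i$-th coordinate at least $x_i$. A convex combination of them is $\geqq(x,w-\epsilon\mathbf 1)$. The rounding in Corollary 3.2 leaves the cardinal part unchanged, so the error is at most $\epsilon$.

Within a section, only the cardinal parts and the order of the values $x_i$ are used. Hence Corollary 3.2 also gives unbiasedness. $\square$

### 4.2 Lower Bounds

Let $1\le r\le n-1$. A rescaling can create a kink at any value of an ordinal criterion without destroying convexity. An unbiased scheme has to be accurate for all these kinks at once.

Put $Q(w)=\sum_jq(w_j)$, and for a function $H$ on $[0,1]^r$ let
$$Z_H=\{(x,w)\in[0,1]^n:H(x)+Q(w)\le1\}.$$

**Lemma 4.2** Let $H$ be convex and Lipschitz with $H(0)=0$, $H(e^i)=1$ and $1/L\le\partial_iH\le L$ almost everywhere, and let $M\ge4L^2$. Let $W\subseteq(0,1)^r$ be an open box with sides at least $\sigma>0$ on which $H$ is differentiable, $H\le1/2$ and $\sigma\le\partial_iH\le1/\sigma$.

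Then $Z_H\in\mathcal C(M)$. If an $r$-unbiased scheme on $\mathcal C(M)$ has error at most $\epsilon\le\epsilon_0$, then $A(Z_H)$ contains at least $c\epsilon^{-(n-1+r)/2}$ points with ordinal part in $W$. Here $c$ and $\epsilon_0$ depend only on $n$ and $\sigma$.

*Proof.* For $s\in W$ define the $r$-rescaling $\phi^s$ by
$$\phi_i^s(t)=\frac{t+\min\{t,s_i\}}{1+s_i}.$$
These functions are concave with slopes in $[1/2,2]$. Hence $Z_H$ and $\phi^sZ_H$ are defined by convex functions with partial derivatives in $[1/(2L),2L]$. Both sets lie in $\mathcal C(M)$ by Lemma 2.3. Note that
$$\tfrac23(1+s_i)\big(\phi_i^s(t)-\phi_i^s(s_i)\big)=(t-s_i)-\tfrac13|t-s_i|. \tag{5}$$

Let $w\in[0,1]^d$ satisfy $H(s)+Q(w)=1$. Consider the linear function with coefficients $\frac23(1+s_i)\partial_iH(s)$ on the ordinal part and $q'(w_j)$ on the cardinal part. These coefficients are positive, and their sum is at most $2n/\sigma$.

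If the error on $\phi^sZ_H$ is at most $\epsilon$, the maximum of this function on $\phi^sA(Z_H)$ is at least its value at $\phi^s(s,w)$ minus $2n\epsilon/\sigma$. By (5), some $(x,v)\in A(Z_H)$ then satisfies
$$\nabla H(s)\cdot(x-s)+\nabla Q(w)\cdot(v-w)-\tfrac\sigma3\|x-s\|_1\ge-2n\epsilon/\sigma.$$
Feasibility of $(x,v)$ and convexity of $H$ give
$$\nabla H(s)\cdot(x-s)+\nabla Q(w)\cdot(v-w)+\tfrac12\|v-w\|_2^2\le0.$$
Subtracting, we obtain
$$\tfrac\sigma3\|x-s\|_1+\tfrac12\|v-w\|_2^2\le2n\epsilon/\sigma. \tag{6}$$

Let $W'$ be the box concentric with $W$ and of half its side lengths. Each parameter
$$(s,w_2,\dots,w_d)\in\Omega=W'\times[0,1/(2d)]^{d-1}$$
determines a value $w_1\in[0,1]$ with $H(s)+Q(w)=1$. For small $\epsilon$, (6) forces $x\in W$. A fixed point $(x,v)$ satisfies (6) for a set of parameters of measure $O(\epsilon^{r+(d-1)/2})$. These sets must cover $\Omega$, and $r+(d-1)/2=(n-1+r)/2$. $\square$

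For $r\ge2$, one problem can contain many such boxes, each of which becomes large in a different convex representation.

**Lemma 4.3** For $1\le r\le n-1$, $4\le M<\infty$ and $0<\epsilon\le\epsilon_0$,
$$K_r^{\rm conv}(M,\epsilon)\ge c(\ln M)^{\lfloor r/2\rfloor}\epsilon^{-(n-1+r)/2}.$$

*Proof.* If $r=1$, or if $M$ is bounded in terms of $n$, apply Lemma 4.2 with
$$H(x)=\textstyle\sum_ix_i,\qquad W=(0,1/(2n))^r,\qquad L=1,\qquad\sigma=1/(2n). \tag{7}$$
We may therefore assume that $m=\lfloor r/2\rfloor\ge1$ and that $T=(M/4)^{1/10}\ge(32n)^2$.

*An auxiliary function.* Let $\omega(t)=t^2/(1-t)$ on $(0,1)$. It is increasing and convex, and direct calculation gives
$$\omega\le\omega'\le(\omega+2)^2,\qquad \frac{\omega\omega''}{(\omega')^2}=\frac2{(2-t)^2}.$$
The Hessian of $\omega(s)\omega(t)$ is thus positive definite if $(2-s)(2-t)<2$, that is, if $2(1-s)(1-t)<st$. This holds wherever $\omega(s)\omega(t)\ge2$, since there $2(1-s)(1-t)\le s^2t^2$. Hence $[\omega(s)\omega(t)-2]_+$ is locally convex, and therefore convex, on $(0,1)^2$.

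*The representations.* With $\beta=1/(56n)$ put
$$h(\xi_1,\xi_2)=\xi_1+\xi_2+\beta\big[(T\xi_1+1/T)(T\xi_2+1/T)-2\big]_+.$$
Let $H^*(\xi)=\sum_{k=1}^mh(\xi_{2k-1},\xi_{2k})$, with the additional term $\xi_r$ if $r$ is odd.

Let $\Lambda$ be the set of integer powers of $2$ in $[T^{-1/2},T^{1/2}]$, so that $|\Lambda|\ge c\ln M$. For $\lambda\in\Lambda$, let $t_\lambda:[0,1]\to(0,1)$ be the increasing affine map for which
$$\psi_\lambda(x)=\frac\lambda T\,\omega(t_\lambda(x))-\frac1{T^2}$$
satisfies $\psi_\lambda(0)=0$ and $\psi_\lambda(1)=1$.

For $\theta\in\Lambda^m$, let the rescaling $\psi^\theta$ act by $(\psi_{\theta_k},\psi_{1/\theta_k})$ on the $k$-th pair of coordinates and by the identity elsewhere. Put $H_\theta=H^*\circ\psi^\theta$. With $\lambda=\theta_k$, the term of $H_\theta$ that belongs to the $k$-th pair $(x,y)$ is
$$\psi_\lambda(x)+\psi_{1/\lambda}(y)+\beta\big[\omega(t_\lambda(x))\,\omega(t_{1/\lambda}(y))-2\big]_+ .$$
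Thus $H_\theta$ is convex, with $H_\theta(0)=0$ and $H_\theta(e^i)=1$.

On the range of $t_\lambda$ we have $1/(\lambda T)\le\omega\le2T^{3/2}$. This range contains $\omega^{-1}([1,4])$, so the slope of $t_\lambda$ lies in $[1/5,1]$. It follows that, almost everywhere,
$$T^{-5}\le\frac1{5T^2}\le\partial_iH_\theta\le(2T^{3/2}+2)^3\le T^5.$$
We may take $L=T^5$, and then $4L^2=M$.

*The boxes.* Define $W_\theta$ by requiring the values of $\omega$ in all pairs to lie in $(2,4)$, and $0<x_r<1/4$ if $r$ is odd. Its sides exceed $0.09$. On this box $H_\theta$ is smooth, and
$$H_\theta\le\tfrac n2\big(8T^{-1/2}+14\beta\big)+\tfrac14\le\tfrac12,\qquad \tfrac45\beta\le\partial_iH_\theta\le40.$$
So Lemma 4.2 applies with $\sigma=\beta/2$.

The sets $Z_{H_\theta}=(\psi^\theta)^{-1}Z_{H^*}$ lie in $\mathcal C(M)$ and are $r$-rescalings of one another. Hence $\psi^\theta A(Z_{H_\theta})$ does not depend on $\theta$. This set has at least $c\epsilon^{-(n-1+r)/2}$ points with ordinal part in each $\psi^\theta W_\theta$. These $|\Lambda|^m$ boxes are disjoint, since $T\xi_{2k-1}+1/T\in(2\theta_k,4\theta_k)$ on $\psi^\theta W_\theta$. $\square$

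### 4.3 Convergence Rate

**Theorem 4.4** Let $1\le r\le n$, $(n,r)\ne(2,2)$ and $\rho=\min\{r,n-1\}$. For $4\le M<\infty$ and $0<\epsilon\le\epsilon_0$,
$$c\,(\ln M)^{\lfloor\rho/2\rfloor}\,\epsilon^{-(n-1+\rho)/2}\le K_r^{\rm conv}(M,\epsilon)\le C\,(\ln M)^{r-1}\,\epsilon^{-(n-1+\rho)/2}.$$
Moreover, $K_1^{\rm conv}(\infty,\epsilon)$ has order $\epsilon^{-n/2}$, and $K_r^{\rm conv}(\infty,\epsilon)=\infty$ for $r\ge2$ and $\epsilon\le\epsilon_0$.

*Proof.* For the upper bound, multiply the counts in Corollary 3.2 and Lemma 4.1, using Theorem 3.1(d). The exponent of $1/\epsilon$ is $r-1+(d+1)/2=(n-1+r)/2$ if $r<n$, and $n-1$ if $r=n$. Condition (1) is not used when $r=1$.

An $r$-unbiased scheme is also $\rho$-unbiased, so Lemma 4.3 gives the lower bound. The lower bounds for $M=\infty$ follow by monotonicity in $M$. $\square$

The example that attains the slower rate can be chosen independently of the number of points.

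**Corollary 4.5** Let $r$ and $\rho$ be as in Theorem 4.4. For $k=1,2,\dots$, let $A_k$ be an $r$-unbiased scheme on $\mathcal C(4)$ with at most $k$ points. Then some $Z\in\mathcal C(4)$ satisfies
$$\delta(\operatorname{conv}A_k(Z),Z)\ge ck^{-2/(n-1+\rho)}\qquad\text{for infinitely many }k.$$

*Proof.* We may assume $r=\rho$. Follow the proof of Lemma 4.2 with the data (7) and $\epsilon=ck^{-2/(n-1+r)}$. If $c$ is small, the parameters for which no point of $A_k(Z_H)$ satisfies (6) make up at least half of $\Omega$. Since $\Omega$ has finite measure, some parameter has this property for infinitely many $k$. Take $Z=\phi^sZ_H$ for that parameter. $\square$

## 5 Approximation in the Nonconvex Case

Without convexity, a rescaling can magnify an interval of length about $1/M$ to half of the range. The dependence on $M$ then becomes polynomial, and the scales of Section 3 attain the optimal order.

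**Theorem 5.1** Let $1\le r\le n$ and $(n,r)\ne(2,2)$. For $4\le M<\infty$ and $0<\epsilon\le\epsilon_0$,
$$c\,M^{r-1}\epsilon^{-(n-1)}\le K_r^{\rm gen}(M,\epsilon)\le C\,M^{r-1}\epsilon^{-(n-1)}.$$
Moreover, $K_1^{\rm gen}(\infty,\epsilon)$ has order $\epsilon^{-(n-1)}$, and $K_r^{\rm gen}(\infty,\epsilon)=\infty$ for $r\ge2$ and $\epsilon\le\epsilon_0$.

*Proof.* For the upper bound use $\Psi(t)=Mt$. For each section $Y$ with free index $i$ and each $\bar w\in(\epsilon\mathbb Z\cap[0,1])^d$, select the solution of
$$\max\{x_i:(x,\bar w)\in Y\} \tag{8}$$
if this problem is feasible. By Corollary 3.2, this scheme is $r$-unbiased, has error at most $\epsilon$ and has the stated size. Condition (1) is not used when $r=1$.

For the lower bound let $\epsilon\le1/(4n)$. Assume first that $M\ge8n+1$, and put $\eta=1/(M-1)$. For $s\in[\eta,1]$, let $R_s$ be the continuous function on $[0,\infty)$ with $R_s(0)=0$, slope $M/2$ on $[s-\eta,s]$ and slope $1/2$ elsewhere. Then $R_s(1)=1$, and $R_s$ rises by more than $1/2$ on its steep part. With $R=R_{1/2+\eta}$ put
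$$Z=\Big\{(x,w)\in[0,1]^n:R\big(\textstyle\sum_ix_i\big)+\sum_jw_j\le1\Big\}.$$

For $s\in[\eta,1]^r$, let $\phi^s$ be the $r$-rescaling with components $R_{s_i}$. The set $\phi^sZ$ is defined by the function $R(\sum_iR_{s_i}^{-1}(x_i))+\sum_jw_j$. Where $R'=1/2$, all its partial derivatives lie in $\{1/M,1\}$. Where $R'=M/2$, they all lie in $\{1,M\}$. Lemma 2.3 shows that $\phi^sZ\in\mathcal Z(M)$, and it applies to $Z$ as well.

Choose parameters
$$s_2,\dots,s_r\in\big[\tfrac1{8n},\tfrac1{4n}\big],\qquad w_1,\dots,w_d\in\big[\tfrac1{2d},\tfrac3{4d}\big],$$
and determine $s_1$ from $R(\sum s_i)+\sum w_j=1$. If $d=0$, then $\sum s_i=1$. If $d\ge1$, then $R(\sum s_i)\in[1/4,1/2]$, so $\sum s_i\in[1/2,1/2+\eta]$. In both cases $s_1\in[1/4,1]$.

Let $A$ be $r$-unbiased with error at most $\epsilon$. Some $(x,v)\in A(Z)$ satisfies $\phi^s(x,v)\geqq\phi^s(s,w)-\epsilon\mathbf 1$. Hence each of the $n$ numbers
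$$\tfrac M2(x_i-s_i)\quad(i\le r),\qquad v_j-w_j\quad(j\le d) \tag{9}$$
is at least $-\epsilon$.

We claim that their sum is nonpositive. For $d=0$ this follows from $\sum x_i\le1$. For $d\ge1$, feasibility gives $R(\sum x_i)\le R(\sum s_i)+n\epsilon\le3/4$, so $\sum x_i\le1/2+\eta$. On $[0,1/2+\eta]$ the function $R$ is convex, with subgradient $M/2$ at $\sum s_i$. The sum of (9) is therefore at most $R(\sum x_i)+\sum v_j-1\le0$.

Thus all numbers in (9) have absolute value at most $n\epsilon$. One point of $A(Z)$ can serve a set of parameters of measure at most $(4n\epsilon/M)^{r-1}(2n\epsilon)^d$. The measure of the whole parameter set is at least $c$, and the lower bound follows.

If $M<8n+1$, take the simplex $\{z\geqq0:\sum z_i\le1\}$ without rescaling. If $\sum z_i=1$ and a feasible $p$ satisfies $p\geqq z-\epsilon\mathbf 1$, then $\|p-z\|_\infty\le n\epsilon$. So $c\epsilon^{-(n-1)}$ points are needed, which suffices in this range. The lower bounds for $M=\infty$ follow by monotonicity. $\square$

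For $r=n$ the scheme needs no knowledge of $M$. On smooth convex problems it also recovers the order $k^{-2/(n-1)}$.

**Corollary 5.2** Let $n\ge3$. There are $n$-unbiased schemes $A_m$, $m=1,2,\dots$, on $\bigcup_{4\le M<\infty}\mathcal Z(M)$ with at most $Cm^{n-1}$ points such that
$$\delta(A_m(Z),Z)\le M/m\qquad\text{for all }4\le M<\infty\text{ and }Z\in\mathcal Z(M).$$
If $Z=\{\Gamma\le1\}$ with a convex $C^2$ function $\Gamma$ as in Lemma 2.3, then $\delta(\operatorname{conv}A_m(Z),Z)=O(m^{-2})$, with a constant depending on $\Gamma$.

*Proof.* Use (8) with $\epsilon=M/m$. The grids are then given by $u_{ij}\in\mathbb Z/m$ and do not depend on $M$. Corollary 3.2 proves the first claim.

For the second claim, separation shows that it suffices to bound $\max_{z\in Z}\lambda\cdot z-\max_{p\in A_m(Z)}\lambda\cdot p$ uniformly over $\lambda\geqq0$ with $\sum\lambda_i=1$. Let $z$ be a nondominated maximizer, so that $\Gamma(z)=1$.

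In Corollary 3.2 the free index can be chosen with $z_i>0$. The resulting $p\in A_m(Z)$ has $\Gamma(p)=1$, vanishes wherever $z$ does, and satisfies $\|p-z\|=O(1/m)$. If $z$ has only one positive coordinate, then $p=z=e^i$. Otherwise all coordinates of $z$ are below $1$. Then $\lambda_j=\mu\,\partial_j\Gamma(z)$ whenever $z_j>0$, with a multiplier $0\le\mu\le1/\kappa$. By Taylor's formula,
$$\lambda\cdot(z-p)=\mu\nabla\Gamma(z)\cdot(z-p)=O(\|z-p\|^2).\qquad\square$$

## 6 Conclusions

For convex bicriteria problems, the quadratic convergence proved by Klamroth *et al.* (2003) cannot be combined with ordinal invariance. One ordinal criterion reduces the best worst-case order from $k^{-2}$ to $k^{-1}$, and two rule out convergence. With three or more criteria and bounded trade-offs, full ordinal invariance is attainable. It leaves the order in $k$ unchanged for general problems and for smooth convex problems, and it halves the worst-case exponent over all convex problems.

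Two questions remain open. For convex problems with $r\ge3$, the powers of $\ln M$ in Theorem 4.4 do not match. In addition, our upper bounds count the points of the approximation and not the effort of evaluating the integrals in Section 3. It would be useful to know how many scalar subproblems are needed to approximate these scales well enough.
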